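\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\EX}{\mathbf{E}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}
\newcommand{\no}{\varnothing}
\newcommand{\LA}{\mathsf{A}}
\newcommand{\LD}{\mathsf{D}}
\newcommand{\LAD}{\mathsf{AD}}
\newcommand{\MG}{\mathsf{M}/\mathsf{GI}/1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Qubits without Clocks: The Price of Missing Timestamps in a Binary Symmetric Queue-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qubits that decohere in a queue are easier to decode when their arrival and departure times are known. We ask what each of these two logs is worth on its own. We study the binary symmetric channel induced by fixed-basis encoding and measurement in an $\MG$ queue with load $\lambda$, exponential decoherence at rate $\kappa$, and a fixed service law with unit mean and finite fourth moment. Let $\Delta_\no$, $\Delta_\LA$ and $\Delta_\LD$ be the capacity lost per qubit by a receiver with no log, only the arrival log, and only the departure log. As $\kappa\to0$ with $\kappa\ll1-\lambda\ll\kappa^{1/3}$, a range that contains the optimal load, we show that $\Delta_\no\sim\frac12\sqrt{\pi\kappa(1-\lambda)}$ nats, whatever the service law. We also determine the other two losses, which obey the Pythagorean law $\Delta_\no^2\sim\Delta_\LA^2+\Delta_\LD^2$. The known capacity formula without timestamps assumes that the queue is unpredictable given the noise. This never holds in the model, but we show that in heavy traffic the formula gives the right loss to first order when $\kappa\ll(1-\lambda)^3$. As $\kappa\to0$, the largest loss over all loads is of order $\kappa^{2/3}$.
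\end{abstract}

\section{Introduction}

A qubit that has spent a long time in a buffer is less reliable than one that has passed straight through. A decoder therefore benefits from knowing how long each qubit waited. In the queue-channel of Chatterjee, Jagannathan and Mandayam \cite{CJM}, such knowledge leads to a single-letter capacity formula.

A waiting time, however, is the difference of two clock readings taken by different devices. The arrival time is recorded at the source, for instance by a heralding detector, and must be forwarded over a classical link. The departure time is recorded by the receiver's own detector. So a receiver may well hold one log and not the other. This leads to the question of the present paper: \emph{which of the two logs is worth more, and how much capacity is lost without one of them, or without both?}

The difficulty is that the errors are themselves a record of the waiting times. Consecutive qubits wait for similar lengths of time, so a run of errors signals a long queue. In \cite{CJM} this effect is set aside by assuming that the queue is `unpredictable given noise.' For weak decoherence, we find that the queue is highly predictable at the load that maximizes capacity. It drifts so slowly that past errors reveal the current waiting time to within a small relative error. What the receiver pays for is the task of tracking it, and each log removes one of the two sources of randomness that have to be tracked.

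\subsection{Related Literature}

Errors that depend on the state of a queue were studied by Chatterjee, Seo and Varshney \cite{CSV} for queue lengths, and in \cite{CJM} for waiting times. As in those papers, and unlike in \cite{AV}, the timing here carries no message. For a receiver without timestamps, \cite[Thm.~5]{CJM} gives two bounds, and \cite[Cor.~2]{CJM} gives a formula under the unpredictability assumption; see also \cite[Sec.~VI]{CSV}. Later work allows entangled codewords. For depolarizing noise, \cite{MJC} finds the capacity when the receiver has both logs, and locates it only within an interval otherwise. The results on unital qubit noise in \cite{SCJMT} also give the waiting times to the receiver. We know of no earlier treatment of a receiver with a single log.

It is classical that a decoder can learn a channel state from past errors \cite{MB}. The capacity is then governed by a hidden Markov entropy rate. Sharp asymptotics are known for finite-state chains with rare transitions \cite{PQ}. A heavily loaded queue differs from these, since its state moves at every step, is unbounded, and is reflected at a boundary where the Fisher information blows up.

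The local picture in our proof is the Kalman--Bucy filter, whose information rate is given by Duncan's theorem \cite{Dun}. Approximating a nonlinear filter in this way is an established idea \cite{Pic}. Closest to our setting is the work of Mora and Nemenman \cite{MN}, who use a Gaussian approximation to track a diffusing Poisson intensity with a level-dependent gain. We use this idea together with two-part codes \cite{BRY}, and prove a matching converse.

\subsection{Contributions}

Throughout, we work with the binary symmetric $\MG$ queue-channel with exponential decoherence. The service law is fixed, with unit mean, variance $v$ and finite fourth moment.

We begin with two exact facts (Theorem~\ref{thm:exact}). The queue is never unpredictable given noise. For exponential service, the two logs have exactly the same value at every load.

Our main result (Theorem~\ref{thm:main}) determines the three losses to first order when $\kappa\to0$, $(1-\lambda)^3/\kappa\to0$ and $\kappa/(1-\lambda)$ is bounded. With no log, the arrival log and the departure log, they stand in the ratio
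\[
\sqrt{1+v}\;:\;\sqrt v\;:\;1 .
\]
In this regime the arrival log is thus the better one if $v<1$, and the departure log if $v>1$. Neither of the bounds in \cite{CJM} has the right order of magnitude here.

We then show that the formula of \cite{CJM} gives the right loss to first order when $\lambda\to1$ and $\kappa/(1-\lambda)^3\to0$ (Theorem~\ref{thm:unp}). Finally, as $\kappa\to0$, we find the order of the largest loss over all loads, and the sharp loss when each receiver operates at its own best load.

\section{System Model}

\subsection{Queuing Discipline}

Qubits arrive at a FIFO server as a Poisson process of rate $\lambda=1-\eps\in(0,1)$. The service times $S_j>0$ are i.i.d.\ and independent of the arrivals, with $\EX S=1$, $\Var S=v$ and $\EX S^4<\infty$. Qubit $j$ arrives at time $A_j$ and departs at time $D_j$. As in \cite{CJM}, its waiting time is $W_j=D_j-A_j$. We take the queue in steady state, with $j\in\mathbb Z$.

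Let $T_j=A_j-A_{j-1}$ and $U_j=D_j-D_{j-1}$. The server idles for a time $V_j=(T_j-W_{j-1})^+$ before serving qubit $j$, and
\begin{equation}
U_j=S_j+V_j,\qquad W_j=W_{j-1}+U_j-T_j=(W_{j-1}-T_j)^++S_j .
\label{eq:lindley}
\end{equation}
We write
\[
\Sigma_i=\sum_{j=1}^i(S_j-T_j),\qquad L=\frac{1+v}{2\eps}.
\]
The letter $K$ denotes a positive constant that depends only on the service law and may change from line to line.

\begin{lemma}
\label{lem:queue}
(a) $\EX W^3\le KL^3$, and $\PR(W\le x)\le K(1+x)/L$ for $x\ge0$. As $\eps\to0$, $W/L$ converges in law to a unit exponential.

(b) Let $\lambda\ge\frac12$ and $M_B=2\max_{1\le i\le B}|\Sigma_i|+\max_{1\le i\le B}S_i$. Then $\|M_B\|_4\le K(\sqrt B+\eps B)$, and $|W_i-W_0|\le M_B$ for $1\le i\le B$. If $M_B\le W_0$, then $V_1=\dots=V_B=0$.
\end{lemma}
\begin{IEEEproof}
By the Pollaczek--Khinchin formula \cite{Asm}, $W$ is a service time plus an independent sum of i.i.d.\ residual service times. The sum has $k$ terms with probability $\eps\lambda^k$. Each term has mean $(1+v)/2$ and a finite third moment. This gives the moment bound and the limit law. Also, $\PR(W\le x)$ is at most $\eps$ times the renewal function of the residuals, which is at most $K(1+x)$.

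For (b), iterating \eqref{eq:lindley} gives $W_i=W_0+\Sigma_i+\sum_{j=1}^iV_j$ and $\sum_{j=1}^iV_j=\max_{1\le j\le i}(S_j-\Sigma_j-W_0)^+$. The norm bound follows from Doob's inequality for the centered walk and from $\EX\max_{i\le B} S_i^4\le B\,\EX S^4$.
\end{IEEEproof}

\subsection{Error Model}

Bits are encoded in two fixed orthogonal states, and measured in the same basis. The induced channel is $Y_j=X_j\oplus N_j$. Given the queue, the $N_j$ are independent, with
\[
\PR(N_j=1\mid\text{queue})=\phi(W_j),\qquad \phi(w)=\tfrac12\left(1-e^{-\kappa w}\right),\quad\kappa>0 .
\]
The transmitter does not see the queue. Information is measured in nats, $h$ is the binary entropy, and $d(\cdot\|\cdot)$ is the binary divergence. We write $N^n=(N_1,\dots,N_n)$, and similarly for other sequences.

The Fisher information of one noise symbol about its waiting time is
\begin{equation}
J(w)=\frac{\phi'(w)^2}{\phi(w)(1-\phi(w))}=\frac{\kappa^2}{e^{2\kappa w}-1}\le\frac{\kappa}{2w}.
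\label{eq:fisher}
\end{equation}
Any concave increasing function $F$ with $F(0)=0$ satisfies
\begin{equation}
|F(w)-F(u)|\le F(u)\,|w-u|/u\qquad(w\ge0,\ u>0).
\label{eq:concave}
\end{equation}
Apply this to $\phi$, and use $d(p\|q)\le(p-q)^2/(q(1-q))$ and $\phi(u)\le\min(\frac12,\frac{\kappa u}2)$. We get
\begin{equation}
d(\phi(w)\|\phi(u))\le\kappa(w-u)^2/u .
\label{eq:chi}
\end{equation}

\section{Capacity with Partial Timestamps}

\subsection{Definitions}

We compare four receivers, labelled by $G\in\{\no,\LA,\LD,\LAD\}$. Besides $Y^n$, they see nothing, the arrival log $T^n$, the departure log $U^n$, or both logs on a common clock, which amounts to $(T^n,W^n)$. Let $G_j$ be the $j$th entry of the log, and let $\mc G=\sigma(G_j:j\in\mathbb Z)$. Following \cite[Prop.~1]{CJM}, the capacity $C_G$ per unit time is $\lambda$ times the capacity per qubit.

\begin{proposition}
\label{prop:cap}
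$C_G=\lambda(\ln2-H_G)$, where
\[
H_G=H(N_1\mid N_{\le0},\mc G)=\lim_{n}\tfrac1nH(N^n\mid\mc G)=\lim_n\tfrac1nH(N^n\mid G^n).
\]
In particular, $H_\LAD=\EX h(\phi(W))$.
\end{proposition}
\begin{IEEEproof}
The argument is standard. The limits agree by the chain rule and martingale convergence. The process $(N_j,G_j)$ is a stationary function of an i.i.d.\ sequence, and so is ergodic. By the conditional Shannon--McMillan theorem, $-\frac1n\ln\PR(N^n\mid\mc G)\to H_G$ in mean.

The variable $\ln[\PR(N^n\mid\mc G)/\PR(N^n\mid G^n)]$ has mean $o(n)$, and its negative part has mean at most $1$. Hence $-\frac1n\ln\PR(N^n\mid G^n)\to H_G$ in mean as well. The inf-information rate is therefore at most $\ln2-H_G$ for every input, with equality for uniform inputs. The capacity per qubit is the supremum of this rate \cite{VH}.
\end{IEEEproof}

\begin{definition}
The \emph{price} paid by receiver $G$, in nats per qubit, is
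\[
\Delta_G=(C_\LAD-C_G)/\lambda=H_G-\EX h(\phi(W)).
\]
\end{definition}

In \cite{CJM} the queue is called \emph{unpredictable given noise} if $N^n$ is independent of $W_{n+k}$ for all $n$ and $k$. Under that assumption, the price of having no log would be
\[
\Delta_{\rm unp}=h(\EX\phi(W))-\EX h(\phi(W)).
\]
Without the assumption, $\Delta_{\rm unp}-\Delta_\no=I(N_1;N_{\le0})$. The two bounds in \cite[Thm.~5]{CJM} amount to
\begin{equation}
I(W_1;N_1\mid W_0)\le\Delta_\no\le\Delta_{\rm unp}.
\label{eq:old}
\end{equation}

\subsection{Remarks}

Clearly $0\le\Delta_\LA,\Delta_\LD\le\Delta_\no$. Two further facts need no asymptotics.

\begin{theorem}
\label{thm:exact}
Let $\lambda\in(0,1)$ and $\kappa>0$.
\begin{itemize}
\item[(i)] The queue is not unpredictable given noise, and $\Delta_\no<\Delta_{\rm unp}$.
\item[(ii)] If the service times are exponential, then $C_\LA=C_\LD$.
\end{itemize}
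\end{theorem}
\begin{IEEEproof}
(i) The function $F(w)=\EX\phi((w-T)^++S)$ is strictly increasing, as is $\phi$. Since $W$ is not constant,
\[
\Cov(N_1,N_2)=\Cov(N_1,\phi(W_2))=\Cov(\phi(W_1),F(W_1))>0 .
\]

(ii) We use the reversibility behind Burke's theorem \cite{Rei}, applied to individual qubits. Here $W_0$ is exponential with rate $\eps$. Set $A_0=0$, and let $\ell=W_0+S_1+\dots+S_n$, which is the length of $\bigcup_{j=0}^n[A_j,D_j]$. The density of $(D_0,A_1,D_1,\dots,A_n,D_n)$ is
\[
\eps\lambda^n e^{-\eps W_0-\lambda A_n-(S_1+\dots+S_n)}=\eps\lambda^ne^{-\ell-\lambda(A_n-D_0)}
\]
on the set where both sequences increase and $A_j<D_j$. The linear involution $(A_j,D_j)\mapsto(D_n-D_{n-j},\,D_n-A_{n-j})$ preserves this set, $\ell$ and $A_n-D_0$. So it preserves the law. It reverses the order of the waiting times, and replaces $T^n$ by $U^n$ in reverse order. Thus $H(N_0,N^n\mid T^n)=H(N_0,N^n\mid U^n)$, and Proposition~\ref{prop:cap} applies.
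\end{IEEEproof}

\section{The Price of Each Log}
\label{sec:main}

We say that a sequence of parameters $(\kappa,\eps)$ is in the \emph{tracking regime} if
\begin{equation}
\kappa\to0,\qquad \eps^3/\kappa\to0,\qquad \kappa/\eps\ \text{ is bounded}.
\label{eq:regime}
\end{equation}
The queue forgets its state in about $\eps^{-2}$ services, during which about $\kappa/\eps^3$ errors occur. The second condition says that this number is large. The third only excludes loads at which all four capacities tend to zero.

\begin{theorem}
\label{thm:main}
Let $\sigma_\no=\sqrt{1+v}$, $\sigma_\LA=\sqrt v$ and $\sigma_\LD=1$. In the tracking regime, for $G\in\{\no,\LA,\LD\}$,
\[
\Delta_G=(\sigma_G+o(1))\,\Gamma,\qquad
\Gamma=\frac12\int_0^\infty\!\sqrt{J(Lx)}\,e^{-x}dx=\frac1{4L}\,\mathrm{Beta}\Big(\frac12+\frac1{2\kappa L},\frac12\Big).
\]
In particular, $\Delta_\no^2\sim\Delta_\LA^2+\Delta_\LD^2$. If moreover $\kappa/\eps\to0$, then
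\[
\Delta_\no\sim\tfrac12\sqrt{\pi\kappa(1-\lambda)} .
\]
\end{theorem}

The proof occupies the next two subsections. Away from the empty state, the part of the waiting time that the receiver does not know is a random walk with step variance close to $\sigma_G^2$. We show that tracking it near level $w$ costs $\frac12\sigma_G\sqrt{J(w)}$ nats per qubit. For the upper bound we compress the noise using a linear filter, on blocks whose length adapts to the level. For the lower bound we reveal extra information and pass to a Gaussian channel.

The Beta function comes from substituting $y=e^{-2\kappa Lx}$. The last claim then follows from $\mathrm{Beta}(z,\frac12)\sim\sqrt{\pi/z}$ as $z\to\infty$. For the main claim we may pass to a subsequence on which $\kappa L\to\beta\in[0,\infty)$. Set
\[
w_*=\kappa^{-1/3},\qquad \bar m=\sqrt{L/\kappa},\qquad f(x)=\sqrt{\beta/(e^{2\beta x}-1)},
\]
with $f(x)=(2x)^{-1/2}$ if $\beta=0$. Since $\kappa L^3\to\infty$,
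\begin{equation}
w_*=o(L),\qquad \sqrt{\bar m}=o(L),\qquad \eps^2\bar m\to0,\qquad \kappa L\bar m\to\infty .
\label{eq:scales}
\end{equation}
By \eqref{eq:fisher}, $\bar m\sqrt{J(Lx)}$ is at most $x^{-1/2}$, and converges to $f(x)$ locally uniformly on $(0,\infty)$. It therefore suffices to prove that
\begin{equation}
\bar m\,\Delta_G\to\frac{\sigma_G}2\int_0^\infty f(x)e^{-x}dx .
\label{eq:goal}
\end{equation}

\subsection{Upper Bound}

Steps 1 and 2 assume only that $\eps\le\kappa^{1/3}\le\frac12$.

\emph{Step 1: A code for the noise.}
We cut the qubits into consecutive blocks. For a block that begins after qubit $t$, define an index, a level and a time scale by
\[
k=\big\lceil(W_t/w_*)^{3/4}\big\rceil,\qquad u=w_*k^{4/3},\qquad m=\sqrt{u/\kappa}=w_*^2k^{2/3}.
\]
Then
\begin{equation}
u=k\sqrt m,\qquad 0\le u-W_t\le\tfrac43\sqrt m,\qquad \max(\sqrt m,\eps m)\le\sqrt{w_*u}\le u .
\label{eq:grid}
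\end{equation}
The length $B$ of the block will be a function of $k$. It will be at most $\lceil\tau m\rceil$, for a fixed $\tau\ge1$. Blocks thus begin at stopping times. When treating one block, we condition on the past and renumber so that $t=0$.

Put $Z=\frac43\sqrt m+M_B$, so that $|W_i-u|\le Z$ throughout the block. By \eqref{eq:concave} with $F(w)=(w/w_*)^{3/4}$, the index $k'$ of the next block satisfies
\begin{equation}
|k'-k|\le1+Z/\sqrt m .
\label{eq:jump}
\end{equation}

The weights $\omega(x)=1/(4+4x^2)$, $x\in\mathbb Z$, sum to less than one. Use $\omega$ to weight the first index and each increment $k'-k$. Use a Bernoulli$(q_i)$ law to weight $N_i$, where $q_i$ may depend on $\mc G$, on the indices so far, and on the earlier noise symbols. Given $\mc G$, the product of the weights is a sub-probability on indices and noise strings. By Gibbs' inequality, $H(N^n\mid\mc G)$ is at most the expected negative logarithm of this product. The symbol $N_i$ contributes $\EX h(\phi(W_i))+\EX d(\phi(W_i)\|q_i)$. So we define the cost of a block as
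\[
c=\EX\Big[-\ln\omega(k'-k)+\sum_{i=1}^Bd(\phi(W_i)\|q_i)\Big].
\]
For any bounded function $\Psi\ge0$, we then have
\begin{equation}
c\le\EX\sum_{i=1}^B\Psi(W_i)\ \text{ for every block}\quad\Longrightarrow\quad\Delta_G\le\EX\Psi(W).
\label{eq:sum}
\end{equation}
To see this, sum over the blocks that begin before $n$, divide by $n$, and let $n\to\infty$ with $\kappa$ and $\eps$ fixed. The first index costs $O(1)$. The last block overshoots $n$ by at most the maximum of $n$ identically distributed integrable variables, and this maximum has mean $o(n)$.

\emph{Step 2: Short blocks.}
A short block has $B=\lceil m\rceil$ and $q_i=\phi(u)$. Lemma~\ref{lem:queue} gives $\|Z\|_4\le K(\sqrt m+\eps m)$. By \eqref{eq:chi}, each divergence is at most $Z^2/m^2$. With \eqref{eq:jump}, this yields
\[
c\le K(1+\eps^2m).
\]
Let $r(w)=\sqrt{\kappa/(w+w_*)}$. By \eqref{eq:grid} and Markov's inequality, the event
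\begin{equation}
Z\le K\sqrt{w_*u}
\label{eq:half}
\end{equation}
has probability at least $\frac12$. On this event, $r(W_i)\ge1/(Km)$ throughout the block. If all blocks are short, \eqref{eq:sum} therefore applies with $\Psi=K(r+\eps^2)$. Since $r\le\kappa^{2/3}$, we obtain
\begin{equation}
\Delta_G\le K\kappa^{2/3}\qquad\text{whenever }\eps\le\kappa^{1/3}\le\tfrac12 .
\label{eq:crude}
\end{equation}

\emph{Step 3: Long blocks.}
Now assume \eqref{eq:regime}. Fix $\delta\in(0,\frac12)$, $\tau\ge1$ and $\sigma>\sigma_G$. If $u\notin[\delta L,L/\delta]$, we use a short block. Otherwise we use a long block, with $B=\lceil\tau m\rceil$. The estimates in this step hold far enough along the sequence, uniformly over long blocks.

By \eqref{eq:scales}, $k\to\infty$ and $\|Z\|_4\le K\sqrt{\tau m}$. Also, $\kappa u$ is bounded. Write $J=J(u)$, $a=\phi'(u)$ and $g=\sigma\sqrt J$. By \eqref{eq:fisher}, $m\sqrt J\le1$. Hence $g\to0$ and $B\sqrt J=O(1)$.

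When the server does not idle, $W_i-W_{i-1}=\zeta_i+\eta_i$, with the following choices.
\[
\begin{array}{c|c|c}
G&\zeta_i&\eta_i\\ \hline
\no&1-1/\lambda&(S_i-1)+(1/\lambda-T_i)\\
\LA&1-T_i&S_i-1\\
\LD&U_i-1/\lambda&1/\lambda-T_i
\end{array}
\]
The $\zeta_i$ are $\mc G$-measurable. The $\eta_i$ are i.i.d.\ and centered, and their variance tends to $\sigma_G^2$. Define the filter
\[
\hat W_1=u+\zeta_1,\qquad
\hat W_{i+1}=\hat W_i+\zeta_{i+1}+\frac ga\Big(N_i-\phi(u)-a(\hat W_i-u)\Big).
\]
Let $\rho=k^{-1/2}$. We take $q_i$ to be the value of $\phi$ at the point of $[(1-\rho)u,(1+\rho)u]$ nearest to $\hat W_i$.

Let $\mc E=\{Z\le\rho u\}$. Since $\rho u=\sqrt{km}$, we have $\PR(\mc E)\to1$. Off $\mc E$, \eqref{eq:chi} bounds each divergence by $8Z^2/m^2$. These divergences contribute at most
\[
\frac{8B\,\EX Z^4}{m^2(\rho u)^2}=O(1/k)=o(1).
\]

On $\mc E$, we have $M_B\le W_0$ by \eqref{eq:grid}, so the server does not idle. Over the interval $[(1-\rho)u,(1+\rho)u]$, which contains $W_i$, both $\phi'$ and $\phi(1-\phi)$ vary by a factor $1+o(1)$. Since $d(p\|q)=\int_q^p\frac{p-y}{y(1-y)}dy$, it follows that on $\mc E$
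\begin{equation}
d(\phi(W_i)\|q_i)\le(1+o(1))\frac J2\,(W_i-\hat W_i)^2 .
\label{eq:local}
\end{equation}
Let $\nu_i=N_i-\phi(W_i)$, and write $\phi(W_i)=\phi(u)+a(W_i-u+b_i)$. Since $|\phi''|=\kappa\phi'$, we have $|b_i|\le\kappa Z^2$ on $\mc E$. There the filter error satisfies
\[
W_{i+1}-\hat W_{i+1}=(1-g)(W_i-\hat W_i)+\eta_{i+1}-g\nu_i/a-gb_i .
\]
We compare it with the following recursion, defined on the whole probability space:
\[
e_1=W_0-u+\eta_1,\qquad e_{i+1}=(1-g)e_i+\eta_{i+1}-g\nu_i/a .
\]
On $\mc E$, the two differ by at most $\kappa Z^2$.

The three terms in $e_{i+1}$ are orthogonal. Indeed, $\nu_i$ is centered given the queue and the earlier noise, while $\eta_{i+1}$ is centered and independent of $e_i$. By \eqref{eq:concave},
\[
\EX\nu_i^2\le\phi(u)(1-\phi(u))+\phi(u)\,\EX Z/u=(1+o(1))\,a^2/J .
\]
Hence $\EX e_{i+1}^2\le(1-g)^2\EX e_i^2+2\sigma^2+o(1)$. Also $\EX e_1^2\le Km$. Summing over $i$ gives
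\[
\frac J2\sum_{i=1}^B\EX e_i^2\le\frac J2\cdot\frac{Km+(2\sigma^2+o(1))B}{g(2-g)}\le\frac\sigma2B\sqrt J+\frac K\sigma+o(1).
\]
Further, $BJ\,\EX(\kappa Z^2)^2=O(\kappa^2m)=o(1)$. By Minkowski's inequality and \eqref{eq:local}, the right side of the last display also bounds the expected sum of the divergences on $\mc E$. By \eqref{eq:jump} and Jensen's inequality, the next index costs at most $\ln(K\tau)$. Altogether,
\begin{equation}
c\le\frac\sigma2B\sqrt{J(u)}+K_\sigma\ln(2\tau),
\label{eq:long}
\end{equation}
where $K_\sigma$ depends only on $\sigma$ and the service law.

\emph{Step 4: Averaging.}
In a long block, on $\mc E$, we have $J(W_i+w_*)\sim J(u)$ and $r(W_i)\sim1/m$. In a short block, \eqref{eq:half} and $w_*=o(L)$ keep $W_i/L$ outside $[2\delta,1/(2\delta)]$. So, after enlarging $K_\sigma$, \eqref{eq:sum} applies with
\[
\Psi(w)=\frac\sigma2\sqrt{J(w+w_*)}+K_\sigma\frac{\ln(2\tau)}\tau\,r(w)
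+K\,r(w)\,\mathbf 1\Big\{\frac wL\notin\Big[2\delta,\frac1{2\delta}\Big]\Big\}+K\eps^2 .
\]
Let $\bar W=(W+w_*)/L$. Then $\bar m\sqrt{J(W+w_*)}\le\bar m\,r(W)=\bar W^{-1/2}$. By Lemma~\ref{lem:queue}, $\bar W$ converges in law to a unit exponential. Since $w_*\ge1$, the lemma also gives $\PR(\bar W\le x)\le Kx$ for all $x>0$. Thus $\bar W^{-1/2}$ is uniformly integrable, and
\[
\limsup\bar m\Delta_G\le\frac\sigma2\int_0^\infty\! f(x)e^{-x}dx+K_\sigma\sqrt\pi\,\frac{\ln(2\tau)}\tau
+K\int_{x\notin[2\delta,1/(2\delta)]}x^{-1/2}e^{-x}dx .
\]
Let $\tau\to\infty$ and $\delta\to0$, and then $\sigma\downarrow\sigma_G$. This proves the upper bound in \eqref{eq:goal}.

\subsection{Lower Bound}

We may assume $\sigma_G>0$. We use two standard facts \cite{Pin,PW}. Mutual information between random vectors is lower semicontinuous under weak convergence of their joint law. For continuous processes, it is the supremum of its values over finite sets of times.

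\emph{Step 1: Extra information.}
Fix $\tau\ge1$ and let $B=\lceil\tau\bar m\rceil$. Let $\mc F$ be generated by $(S_j,T_j)_{j\le0}$ together with
\begin{itemize}
\item nothing else, if $G=\no$;
\item all the $T_j$, if $G=\LA$;
\item all the $S_j$, the $T_j$ with $j>B$, and $\Theta=T_1+\dots+T_B$, if $G=\LD$.
\end{itemize}
Let $\mc H=\mc F\vee\sigma(V^B)$. Then $\mc G\subseteq\mc H$. For $G=\LD$, this holds because $\mc H$ determines $U^B$, hence $W_B=W_0+\sum_{j=1}^BU_j-\Theta$, and hence all later departures.

The past noise is independent of $N^B$ given $\mc H$. By the chain rule and stationarity,
\begin{equation}
B\Delta_G=H(N^B\mid N_{\le0},\mc G)-H(N^B\mid W^B)\ge I(W^B;N^B\mid\mc H)\ge\EX\big[\PR(\mc E_0\mid\mc F)\,I_{\mc F}\big].
\label{eq:genie}
\end{equation}
Here $\mc E_0=\{V_1=\dots=V_B=0\}$. The quantity $I_{\mc F}$ is the mutual information between $W^B$ and $N^B$ under their law given $\mc E_0$ and the realization of $\mc F$.

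\emph{Step 2: The hidden walk.}
Write $\Sigma_i=p_i+R_i$, with $p_i=\EX[\Sigma_i\mid\mc F]$. For $G=\no$ and $G=\LA$, we have $R_i=\eta_1+\dots+\eta_i$, which is independent of $\mc F$. For $G=\LD$,
\[
R_i=\Theta\Big(\frac iB-\frac{T_1+\dots+T_i}\Theta\Big).
\]
Since arrivals are Poisson, the ratios $(T_1+\dots+T_i)/\Theta$, $i<B$, are uniform order statistics, independent of $\mc F$.

Fix $\delta\in(0,1)$ and $\Lambda\ge1$. Call a realization of $\mc F$ \emph{good} if $W_0/L\in[\delta,1/\delta]$ and $\max_{i\le B}|p_i|\le\Lambda\sqrt{\bar m}$. For $G=\LD$, require also that $|\Theta-B|$ and $\max_{1\le i\le B}S_i$ be at most $\Lambda\sqrt{\bar m}$. We have $\eps B=o(\sqrt{\bar m})$ by \eqref{eq:scales}. So by the inequalities of Kolmogorov and Chebyshev, the conditions involving $\Lambda$ fail with probability at most $K\tau/\Lambda^2+o(1)$.

Take any sequence of good realizations with $W_0/L\to x$, and condition on it. By Donsker's theorem, or its counterpart for uniform order statistics,
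\[
R_{\lfloor t\bar m\rfloor}/\sqrt{\bar m}\ \Rightarrow\ \sigma_G\,\Xi(t)\qquad\text{in }D[0,\tau].
\]
Here $\Xi$ is a standard Brownian motion or, for $G=\LD$, a Brownian bridge on $[0,\tau]$. Since $\sqrt{\bar m}=o(L)$, Lemma~\ref{lem:queue}(b) gives $\PR(\mc E_0\mid\mc F)\to1$. So the same limit holds when we also condition on $\mc E_0$, as we now do. Then $W_i=W_0+p_i+R_i$.

\emph{Step 3: The Gaussian limit.}
Let $s^2=\phi(W_0)(1-\phi(W_0))$, and define a function of the noise by
\[
\Upsilon(t)=\frac1{s\sqrt{\bar m}}\sum_{1\le i\le t\bar m}\big(N_i-\phi(W_0+p_i)\big).
\]
Uniformly in $i$, in probability, the summand equals
\[
(1+o(1))\,\phi'(W_0)R_i+\big(N_i-\phi(W_i)\big).
\]
We have $\bar m\phi'(W_0)/s=\bar m\sqrt{J(W_0)}\to f(x)$. So the first terms contribute $\alpha\int_0^t\Xi$ in the limit, where $\alpha=\sigma_Gf(x)$.

Given the queue, the second terms are independent, centered and bounded by $1$. Their variances are $(1+o(1))s^2$, uniformly in probability. By \eqref{eq:scales}, $s^2\bar m\to\infty$, so Lindeberg's theorem applies conditionally on the queue. Hence, jointly with the limit of $R$ and in finite-dimensional distributions,
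\[
\Upsilon(t)\ \Rightarrow\ \alpha\int_0^t\Xi(y)\,dy+\mathbb B(t),
\]
where $\mathbb B$ is a standard Brownian motion independent of $\Xi$.

In the Karhunen--Lo\`eve basis of $\Xi$, this limit is a family of independent scalar Gaussian channels. The covariance eigenvalues are $\tau^2/(\pi l)^2$, $l\ge1$, for the bridge. For Brownian motion they are the larger numbers $\tau^2/(\pi(l-\frac12))^2$. Data processing and lower semicontinuity now give
\begin{equation}
\liminf I_{\mc F}\ge\frac12\sum_{l\ge1}\ln\Big(1+\frac{\alpha^2\tau^2}{\pi^2l^2}\Big)=Q(\alpha\tau),\qquad
Q(z):=\frac12\ln\frac{\sinh z}z .
\label{eq:sinh}
\end{equation}

\emph{Step 4: Averaging.}
The argument applies along every subsequence of good realizations on which $W_0/L$ converges. By compactness of $[\delta,1/\delta]$,
\[
\PR(\mc E_0\mid\mc F)\,I_{\mc F}\ge Q\big(\tau\sigma_Gf(W_0/L)\big)-o(1)
\]
uniformly over good realizations. Insert this in \eqref{eq:genie}, use Lemma~\ref{lem:queue}(a), and let $\Lambda\to\infty$. We obtain
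\[
\liminf\bar m\Delta_G\ge\int_\delta^{1/\delta}\frac{Q(\tau\sigma_Gf(x))}\tau\,e^{-x}dx .
\]
Now $Q\ge0$, and $Q(z)/z\to\frac12$ as $z\to\infty$. Let $\tau\to\infty$, using Fatou's lemma, and then let $\delta\to0$. This gives the lower bound in \eqref{eq:goal}, and completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection{Remarks}

In the tracking regime with $v>0$, the two logs together are worth more than the sum of their separate values. For an exponential server, either log alone recovers a fraction $1-1/\sqrt2\approx29\%$ of $\Delta_\no$. For a deterministic server, the receiver's own log recovers a vanishing fraction, even though it reveals every busy period exactly.

The theorem also shows how loose the bounds \eqref{eq:old} are in this regime, where $\Delta_\no$ is of order $\sqrt{\kappa\eps}$. By \eqref{eq:chi}, the lower bound is at most
\[
\EX d(\phi(W_1)\|\phi(W_0+1))\le K\kappa\,\EX[1/(W_0+1)]=o(\kappa)=o(\Delta_\no).
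\]
Since $d(p\|q)\ge(\sqrt p-\sqrt q)^2$, the upper bound is at least $\Var\sqrt{\phi(W)}$, which is of order $\kappa/\eps$. It thus exceeds $\Delta_\no$ by a factor of order at least $\sqrt{\kappa/\eps^3}\to\infty$.

\section{Unpredictability and the Best Load}

By Theorem~\ref{thm:exact}, the unpredictability assumption is never exactly true. It does give the right price in heavy traffic when errors are too rare for tracking.

\begin{theorem}
\label{thm:unp}
If $\eps\to0$ and $\kappa/\eps^3\to0$, then
\[
\Delta_\no\sim\Delta_{\rm unp}\sim(1-\gamma)\frac{\kappa L}2=\frac{(1-\gamma)(1+v)\,\kappa}{4(1-\lambda)},
\]
where $\gamma$ is Euler's constant.
\end{theorem}
\begin{IEEEproof}
We first evaluate $\Delta_{\rm unp}$. We then show that the queue typically forgets its state between one error and the next.

Let $\Phi=2\phi(W_B)/(\kappa L)$, where $B$ is an index chosen below. Then $\Phi\le W_B/L$, so $\EX\Phi^3\le K$. Also $\Phi$ converges in law to a unit exponential. Since $h(p)=p-p\ln p+O(p^2)$,
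\[
\Delta_{\rm unp}=\frac{\kappa L}2\big(\EX[\Phi\ln\Phi]-\EX\Phi\,\ln\EX\Phi\big)+O\big((\kappa L)^2\big)\sim\frac{\kappa L}2\int_0^\infty\! x\ln x\,e^{-x}dx ,
\]
and the integral equals $1-\gamma$. Let $\hat\Phi=\EX[\Phi\mid N_{<B}]$. The bound $d(p\|q)\le(p-q)^2/(q(1-q))$ gives
\[
0\le\Delta_{\rm unp}-\Delta_\no=I(N_B;N_{<B})\le K\kappa L\Var\hat\Phi .
\]
It remains to show that $\Var\hat\Phi\to0$.

Since $\kappa L^3\to0$, we can choose $B$ with $B/L^2\to\infty$ and $B\kappa L\to0$. Iterating \eqref{eq:lindley} gives
\[
W_B=S_B+\sup_{k\ge0}\sum_{l=1}^k(S_{B-l}-T_{B-l+1}).
\]
Let $W'\le W_B$ be the same expression with $k<B$. The two differ only if this walk, which has drift $-\eps/\lambda$, is positive at some $k\ge B$. By Kolmogorov's inequality on dyadic ranges, that has probability at most $KL^2/B\to0$.

Let $N'$ be $N_{<B}$ with $N_1,\dots,N_{B-1}$ replaced by zeros. Then $\PR(N'\ne N_{<B})\le KB\kappa L\to0$, and $N'$ is independent of $W'$. By the Cauchy--Schwarz inequality, $\Cov(\Phi,\chi(N_{<B}))\to0$ uniformly over functions $\chi$ with $|\chi|\le1$. Taking $\chi$ to be the sign of $\hat\Phi-\EX\Phi$ gives $\EX|\hat\Phi-\EX\Phi|\to0$. Since $\EX\hat\Phi^3\le K$, the variance tends to zero.
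\end{IEEEproof}

Thus, as the load approaches one, the price first grows like $\kappa/\eps$ and then falls like $\sqrt{\kappa\eps}$. The two orders meet when $\eps$ is of order $\kappa^{1/3}$.

\begin{corollary}
\label{cor:sup}
For all sufficiently small $\kappa$,
\[
K^{-1}\kappa^{2/3}\le\sup_{0<\lambda<1}\Delta_\no\le K\kappa^{2/3}.
\]
\end{corollary}
\begin{IEEEproof}
For $\eps\le\kappa^{1/3}$, use \eqref{eq:crude}. For larger $\eps$, \eqref{eq:chi} and Lemma~\ref{lem:queue} give
\[
\Delta_\no\le\Delta_{\rm unp}\le\EX d(\phi(W)\|\phi(L))\le K\kappa L\le K\kappa^{2/3}.
\]
By Theorem~\ref{thm:unp}, there is $b>0$ such that $\Delta_\no\ge\kappa L/5$ whenever $\eps\le b$ and $\kappa\le b\eps^3$. Take $\eps=(\kappa/b)^{1/3}$.
\end{IEEEproof}

This bound also applies to fully quantum codes. Suppose that a qubit depolarizes with probability $1-e^{-\kappa W}$, and allow entangled codewords and joint measurements. By \cite[Thm.~1]{MJC}, the classical capacity is at most $C_\LAD$, with or without timestamps. Fixed-basis codes achieve $C_\no$. They do so also when the queue starts empty, as it does in \cite{MJC}, since this amounts to conditioning on an event of probability $\eps$. So the classical capacity without timestamps is $C_\LAD-O(\kappa^{2/3})$, uniformly in the load.

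Finally, we let each receiver operate at its own best arrival rate, the `sweet spot' of \cite{CJM}.

\begin{corollary}
\label{cor:sweet}
Let $C_G^*=\sup_\lambda C_G$ and $\eps_*=\sqrt{(1+v)\,\kappa\ln(1/\kappa)/(8\ln2)}$. As $\kappa\to0$, we have $C^*_\LAD=\ln2-(2\ln2+o(1))\eps_*$, and for $G\in\{\no,\LA,\LD\}$,
\[
C_\LAD^*-C_G^*=\Big(\frac{\sigma_G}{2\sqrt{1+v}}+o(1)\Big)\sqrt{\pi\kappa\eps_*}.
\]
\end{corollary}
\begin{IEEEproof}
We have $\ln2-C_\LAD=\eps\ln2+\lambda\EX h(\phi(W))$. When $\eps\to0$ and $\kappa L\to0$, the expansion of $h$ used above gives $\EX h(\phi(W))\sim\frac{\kappa L}2\ln\frac1{\kappa L}$. So if $\eps/\eps_*\to t\in(0,\infty)$, then
\[
\ln2-C_\LAD\sim(t+1/t)\,\eps_*\ln2 .
\]
If $\eps/\eps_*$ tends to $\infty$ or to $0$, then $(\ln2-C_\LAD)/\eps_*\to\infty$. In the second case, this holds because $\EX h(\phi(W))$ increases with $\lambda$. The first claim follows. Moreover, any load that comes within $o(\eps_*)$ of $C_\LAD^*$ has $\eps\sim\eps_*$.

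Choose loads $\lambda_\LAD$ and $\lambda_G$ that come within $\kappa$ of $C^*_\LAD$ and $C_G^*$, respectively. By Corollary~\ref{cor:sup}, $C_\LAD-C_G=o(\eps_*)$ uniformly in $\lambda$. So both loads have $\eps\sim\eps_*$. Now
\[
\lambda_G\Delta_G(\lambda_G)-\kappa\le C_\LAD^*-C_G^*\le\lambda_\LAD\Delta_G(\lambda_\LAD)+\kappa .
\]
Since $\kappa\ll\eps_*\ll\kappa^{1/3}$, Theorem~\ref{thm:main} applies at both loads and gives the result.
\end{IEEEproof}

For weak decoherence, the best load therefore lies inside the tracking regime. Doing without timestamps costs order $\kappa^{3/4}\ln^{1/4}(1/\kappa)$ there.

\section{Concluding Remarks and Future Work}

We have priced the arrival and departure logs of a binary symmetric queue-channel with weak decoherence, in a range of loads that contains the optimal one. The arrival log accounts for the randomness of the source, and the departure log for that of the server. The receiver pays in proportion to the standard deviation of whatever remains.

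Several questions are left open. We have not found the sharp price when $\kappa/(1-\lambda)^3$ tends to a positive constant. We expect it to be the information rate of a Poisson process whose intensity is a reflected Brownian motion. Our lower bounds on the price concern fixed-basis encoding and measurement, and we make no such claim for entangled codes. It would also be interesting to know whether the exact equality $C_\LA=C_\LD$, for all $\lambda$ and $\kappa$, characterizes the exponential server. Theorem~\ref{thm:main} shows that it forces $v=1$.

\end{document}
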